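\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\dq{\Delta Q}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ed{$(\epsilon,\delta)$}

\title{Sharp Privacy Guarantees for the Bounded Laplace Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded Laplace mechanism redraws Laplace noise until its output lies in a prescribed domain.
Holohan, Antonatos, Braghin and Mac Aonghusa gave a sufficient condition for it to be {\ed}-differentially private on an interval.
We replace their condition by a necessary and sufficient one, which lowers the noise scale for every $\delta>0$, by a factor that can approach $4$.
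We also treat every convex domain, in every dimension and norm.
For sensitivity $\dq$ and $\lambda=-\log(1-\delta)$, we show that the scale $2\dq/(\sqrt{\epsilon+\lambda}+\sqrt{\lambda})^2$ always suffices, and that no smaller scale does.
For $\delta=0$ we determine the worst case for each dimension and diameter.
\end{abstract}

\section{Introduction}\label{sc:intro}

Many statistics obey public constraints: counts are non-negative, proportions lie in a simplex, and covariance matrices are positive semidefinite.
A simple way to make the Laplace mechanism respect such a constraint is to redraw the noise until the output is valid.
The probability of a valid draw depends on the data, so this \emph{bounded} mechanism needs its own privacy analysis.

Holohan, Antonatos, Braghin and Mac Aonghusa~\cite{HABM} supplied one for an interval $[l,u]$.
Their main theorem states that, for a query of sensitivity $\dq$, the scale $b$ gives {\ed}-differential privacy whenever
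\begin{equation}\label{eq:habm}
\frac{\dq}{b}\le \epsilon-\log\Delta C(b)-\log(1-\delta),
\end{equation}
where $\Delta C(b)$ is the ratio of the acceptance probabilities at $l+\dq$ and at $l$.
A second guarantee, valid on any domain, comes from viewing the mechanism as an exponential mechanism and applying the optimal bounded range analysis of Dong, Durfee and Rogers~\cite{DDR}.
Both can call for more noise than is needed.

\begin{example}\label{eg:1}
Consider a count with $\dq=1$ and $l=0$, in the limit $u\to\infty$.
The smallest scales allowed by the two earlier analyses and by this paper are as follows, to two decimal places.
\begin{center}
\begin{tabular}{cc|cccc}
$\epsilon$ & $\delta$ & Condition (\ref{eq:habm}) & Bounded range & Theorem~\ref{th:main} & Exact (Corollary~\ref{co:half})\\ \hline
$0.1$ & $10^{-3}$ & $19.31$ & $16.46$ & $16.38$ & $16.02$\\
$1$ & $10^{-3}$ & $1.61$ & $1.90$ & $1.60$ & $1.53$\\
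$1$ & $10^{-2}$ & $1.59$ & $1.70$ & $1.52$ & $1.36$
\end{tabular}
\end{center}
\end{example}

In this paper we first prove a guarantee for every convex domain in every finite-dimensional normed space (Theorem~\ref{th:main}).
It improves on both earlier guarantees.
It is best possible for each dimension and diameter when $\delta=0$, and its dimension-free form is best possible for every {\ed} (Theorem~\ref{th:sharp}).

We then determine exactly which pairs {\ed} the mechanism satisfies on an interval (Theorem~\ref{th:interval}).
Condition (\ref{eq:habm}) is derived from a pair of query answers at the end of the interval.
We find that the worst pair moves into the interior as soon as $\delta>0$, provided $\dq<u-l$.
Section~\ref{sc:b} uses this result to calculate the optimal scale and to measure the saving.

The longer proofs are outlined in the text and given in full in the Appendix.

\section{Preliminaries}

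Fix a norm $\|\cdot\|$ on $\R^d$; for $d=1$ we use the absolute value.
A \emph{domain} is a closed convex set $D\subseteq\R^d$ with non-empty interior.
We write $R\in(0,\infty]$ for its diameter.
The query takes values in $D$ and has finite sensitivity $\dq\in(0,R]$.
Two points $q,q'\in D$ are \emph{neighbours} if $\|q-q'\|\le\dq$.

Throughout, $\epsilon\ge0$, $0\le\delta<1$ and
$$\lambda=-\log(1-\delta).$$
As in~\cite{HABM}, a mechanism $\{W_q\mid q\in D\}$ is {\ed}-differentially private if
$\Prob(W_q\in A)\le e^\epsilon\,\Prob(W_{q'}\in A)+\delta$
for all neighbours $q,q'$ and all measurable $A$.
Our necessity statements refer to this definition.

For probability densities $f$ and $g$, and with $y_+=\max\{y,0\}$, let
$$H_\epsilon(f,g)=\sup_A\int_A(f-e^\epsilon g)=\int(f-e^\epsilon g)_+=1-\int\min\{f,e^\epsilon g\}.$$
If $W_q$ has density $f_q$, the \emph{privacy profile}~\cite{BBG} of the mechanism is $\delta^*(\epsilon)=\sup H_\epsilon(f_q,f_{q'})$, the supremum being over all neighbours.
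The mechanism is {\ed}-differentially private if and only if $\delta\ge\delta^*(\epsilon)$.

We use two classical facts.
The first is Pr\'ekopa's theorem~\cite{Pre}: if $\varphi:\R^d\times\R\to[0,\infty)$ is log-concave, then so is $s\mapsto\int\varphi(y,s)\,dy$.
The second is integration in polar coordinates: there is a finite measure $\sigma$ on the unit sphere of the norm such that $dy=r^{d-1}\,dr\,d\sigma(\theta)$ when $y=r\theta$.

\section{Bounded Laplace Mechanism}\label{sc:bounded}

\begin{definition}[Bounded Laplace Mechanism]\label{df:mech}
For a domain $D$, a scale $b>0$ and $q\in D$, let $W_q$ have density
$$f_q(y)=\frac{1}{C_q}\,e^{-\|y-q\|/b}\,\mathbf{1}_D(y),\qquad C_q=\int_D e^{-\|y-q\|/b}\,dy.$$
\end{definition}

\textbf{Remark 1:} For $d=1$ this is the mechanism of~\cite{HABM}.
For the $\ell_1$ norm it adds independent Laplace noise to each coordinate and redraws until the result lies in $D$.
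In general it is the $K$-norm mechanism~\cite{HT} conditioned on $D$.

\textbf{Remark 2:} Translating $D$, or rescaling $D$, $\dq$ and $b$ together, does not affect privacy.
We therefore write
$$t=\frac{\dq}{b},\qquad L=\frac{R}{b},$$
and in proofs we take $b=1$, so that the sensitivity is $t$ and the diameter is $L$.

\subsection{Preliminary Results}

The ratio $\Delta C(b)$ has the following counterpart in dimension $d$.

\begin{definition}\label{df:alpha}
Let
$$\Delta C_d(b)=\frac{\int_0^L r^{d-1}e^{-|r-t|}\,dr}{\int_0^L r^{d-1}e^{-r}\,dr},\qquad \alpha=t+\log\Delta C_d(b).$$
\end{definition}

For $d=1$ we have
\begin{equation}\label{eq:dc1}
\Delta C_1(b)=\Delta C(b)=1+\frac{(1-e^{-t})(1-e^{t-L})}{1-e^{-L}}.
\end{equation}
In that case $\alpha\ge t$, and condition (\ref{eq:habm}) reads $\alpha-\epsilon\le\lambda$.

\begin{lemma}\label{lm:range}
We have $\alpha<2t$.
For any neighbours $q,q'$ there is $a\in[0,\alpha]$ such that
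$$e^{a-2t}f_{q'}\le f_q\le e^{a}f_{q'}.$$
\end{lemma}

\begin{proof}
Since $t-|r-t|=2\min\{r,t\}-r$, the number $e^\alpha$ is the average of $e^{2\min\{r,t\}}$ over $[0,L]$ with weight $r^{d-1}e^{-r}$.
Hence $\alpha<2t$.

Let $z=\|q-q'\|\le t$ and $a=z+\log(C_{q'}/C_q)$.
The triangle inequality gives $a-2z\le\log(f_q/f_{q'})\le a$ on $D$, and $a\ge0$ because both densities integrate to $1$.
It remains to show that $a\le\alpha$.
For $y\in D$ and $r=\|y-q\|$,
$$z-\|y-q'\|\le z-|r-z|\le 2\min\{r,t\}-r.$$
By convexity, the ray from $q$ in direction $\theta$ meets $D$ in a segment starting at $q$, of some length $L_\theta\le L$.
The function $e^{2\min\{r,t\}}$ is non-decreasing, so its weighted average over $[0,L_\theta]$ is at most its weighted average over $[0,L]$.
Therefore
\[
e^aC_q=e^zC_{q'}\le\int\!\!\int_0^{L_\theta}e^{2\min\{r,t\}}r^{d-1}e^{-r}\,dr\,d\sigma
\le e^\alpha\int\!\!\int_0^{L_\theta}r^{d-1}e^{-r}\,dr\,d\sigma=e^\alpha C_q.\qedhere
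\]
\end{proof}

Convexity of $D$ also makes each $f_q$ log-concave, which we exploit as follows.

\begin{lemma}\label{lm:lc}
Let $f,g$ be log-concave probability densities on $\R^d$ with $e^{-c}g\le f\le e^ag$, where $a>0$ and $c\ge0$.
Then, for $0\le\epsilon\le a$,
$$H_\epsilon(f,g)\le1-\exp\left(-\frac{c\,(a-\epsilon)}{a+c}\right).$$
\end{lemma}

\begin{proof}
The function $(y,s)\mapsto\min\{f(y),e^sg(y)\}$ is a minimum of two log-concave functions, so it is log-concave.
By Pr\'ekopa's theorem, $h(s)=\int\min\{f,e^sg\}$ is log-concave.
The hypothesis gives $h(-c)=e^{-c}$ and $h(a)=1$.
With $\vartheta=\frac{a-\epsilon}{a+c}\in[0,1]$ we have $\epsilon=\vartheta(-c)+(1-\vartheta)a$, and so $1-H_\epsilon(f,g)=h(\epsilon)\ge e^{-c\vartheta}$.
\end{proof}

\subsection{Main Result}

For $(\epsilon,\delta)\ne(0,0)$, define
$$b_\infty=\frac{2\,\dq}{\big(\sqrt{\epsilon+\lambda}+\sqrt{\lambda}\big)^2}.$$
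Solving a quadratic in $\sqrt{2t}$ shows that
\begin{equation}\label{eq:binf}
b\ge b_\infty\quad\Longleftrightarrow\quad 2t-\epsilon\le2\sqrt{2t\lambda}.
\end{equation}

\begin{theorem}\label{th:main}
Let $m=\min\{\alpha,\,t+\epsilon/2\}$.
In every dimension and norm, and on every domain, the bounded Laplace mechanism is {\ed}-differentially private whenever
\begin{equation}\label{eq:main}
\frac{(m-\epsilon)(2t-m)}{2t}\le\lambda.
\end{equation}
In particular, it is {\ed}-differentially private whenever $b\ge b_\infty$.
\end{theorem}

\begin{proof}
Take neighbours $q,q'$ and let $a$ be as in Lemma~\ref{lm:range}.
If $a\le\epsilon$, then $H_\epsilon(f_q,f_{q'})=0$.
Otherwise Lemma~\ref{lm:lc}, with $c=2t-a$, gives
$$-\log\big(1-H_\epsilon(f_q,f_{q'})\big)\le\frac{(a-\epsilon)(2t-a)}{2t}.$$
The right side is a concave quadratic in $a$ with its peak at $t+\epsilon/2$.
Its maximum over $a\le\alpha$ is therefore at $m$, and (\ref{eq:main}) gives $H_\epsilon(f_q,f_{q'})\le\delta$.

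Now let $b\ge b_\infty$.
If $\epsilon\ge2t$, the left side of (\ref{eq:main}) is negative.
If $\epsilon<2t$, it is at most $(2t-\epsilon)^2/(8t)$, which is at most $\lambda$ by (\ref{eq:binf}).
\end{proof}

For $\delta=0$, condition (\ref{eq:main}) is equivalent to $\epsilon\ge\alpha$.
Neither this threshold nor the scale $b_\infty$ can be lowered.

\begin{theorem}[Sharpness]\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $d$, a norm on $\R^d$, $b>0$ and $R\ge\dq$.
If $\epsilon<\alpha$, there is a domain of diameter $R$ on which the mechanism is not $(\epsilon,0)$-differentially private.
\item[(ii)] Fix $(\epsilon,\delta)\neq(0,0)$ and $b<b_\infty$.
For all sufficiently large $d$ and every norm on $\R^d$, there is a compact domain on which the mechanism is not {\ed}-differentially private.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
On a thin cone the mechanism reduces to a one-dimensional one with weight $r^{d-1}$.
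Placing $q$ at the apex gives (i).
Placing $q$ at distance $(d-1)/\kappa$ from the apex turns the weight into $e^{\kappa r}$ as $d\to\infty$.
The outputs then follow asymmetric Laplace distributions, which attain equality in Lemma~\ref{lm:lc}, and $\kappa$ near $\epsilon/(2t)$ gives (ii).
See Section~\ref{sc:a:sharp}.
\end{proof}

\textbf{Discussion:}
For $d=1$ we have $m\ge t$, so (\ref{eq:main}) holds as soon as $\alpha-\epsilon\le2\lambda$.
Thus Theorem~\ref{th:main} contains (\ref{eq:habm}) and at least doubles its term in $\delta$.

For $\epsilon<2t$, the dimension-free part of Theorem~\ref{th:main} is the first inequality in
$$\delta^*(\epsilon)\le1-\exp\left(-\frac{(2t-\epsilon)^2}{8t}\right)<\frac{(1-e^{\epsilon/2-t})^2}{1-e^{-2t}}.$$
The last expression is the optimal bound for $2t$-bounded range mechanisms~\cite[Theorem~3 with $k=1$]{DDR}.
To see that the second inequality is strict, take $a=t+\epsilon/2$ and $c=2t-a$.
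The bounded range value interpolates between $h(-c)$ and $h(a)$ by an affine function of $e^s$, whereas Lemma~\ref{lm:lc} uses a strictly concave one.
As $\epsilon\uparrow2t$, the ratio of the two bounds tends to $2t/(1-e^{-2t})$.
This is close to $1$ for small $t$ and grows without bound with $t$.

The dimension-free argument uses only log-concavity and the fact that the privacy loss lies in an interval of length $2t$.
It therefore applies to any exponential mechanism with a concave score on a convex domain.

\subsection{Exact Result on an Interval}

On an interval we can locate the worst pair of neighbours for every $\epsilon$.
Rescale $[l,u]$ to $[0,L]$, and for $0\le q\le L$ put
$$Z(q)=2-e^{-q}-e^{q-L},\qquad p(q)=\frac{1-e^{-q}}{Z(q)}.$$
Here $Z(q)$ is the normalising constant and $p(q)=\Prob(W_q\le q)$.

\begin{definition}\label{df:curve}
For $0\le q<L-t$, let
$$\rho(q)=\frac{p(q)}{1-p(q+t)},\qquad
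x(q)=-\log\frac{1-\rho(q)+\sqrt{(1-\rho(q))^2+4\rho(q)e^{-L}}}{2},$$
and
\begin{align*}
E(q)&=t+\log\frac{Z(q+t)}{Z(q)}-2\big(x(q)-q\big),\\
G(q)&=\frac{\big(1-e^{q-x(q)}\big)\big(2-e^{-q}-e^{-x(q)}\big)}{Z(q)}.
\end{align*}
\end{definition}

\begin{theorem}[Exact Privacy Profile]\label{th:interval}
Let $D=[l,u]$.
Then $\delta^*(\epsilon)=0$ for $\epsilon\ge\alpha$, and the following hold for $0\le\epsilon<\alpha$.
\begin{enumerate}
\item[(i)] If $\dq<u-l$, then $E$ decreases continuously and strictly from $\alpha$ to $0$ on $[0,\frac{L-t}{2}]$, and
$$\delta^*(\epsilon)=G(q_\epsilon),\qquad\text{where } E(q_\epsilon)=\epsilon.$$
This value is attained by the neighbours $q_\epsilon$ and $q_\epsilon+t$ of the rescaled interval.
\item[(ii)] If $\dq=u-l$, then $\alpha=t$ and $\delta^*(\epsilon)=(1-e^{(\epsilon-t)/2})^2/(1-e^{-t})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
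It is enough to consider pairs $(q,q+t)$.
Wherever $H_\epsilon(f_q,f_{q+t})$ is positive, its derivative in $q$ has the sign of $E(q)-\epsilon$.
A convexity argument gives $x'(q)\ge1$, so $E$ is strictly decreasing and the only stationary point is the global maximum.
See Section~\ref{sc:a:interval}.
\end{proof}

If the only constraint is a lower bound, the answer reduces to a cubic equation.
The proof is in Section~\ref{sc:a:half}.

\begin{corollary}\label{co:half}
Let $D=[l,\infty)$, $\tau=e^{-t}$ and $\epsilon_0=2\log\cosh(t/2)$.
Then $\alpha=\log(2e^t-1)$ and
$$\delta^*(\epsilon)=\begin{cases}
1-e^{(\epsilon-t)/2}, & \text{if } 0\le\epsilon\le\epsilon_0,\\[2pt]
(1-s)^2(1+2s-\tau)/(1-\tau), & \text{if } \epsilon_0<\epsilon<\alpha,\\[2pt]
0, & \text{if } \epsilon\ge\alpha,
\end{cases}$$
where $s$ is the unique root of $s^2(2s-\tau)=\tau e^\epsilon$ in $(\frac{1+\tau}{2},1)$.
\end{corollary}

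The first case is the profile of the ordinary Laplace mechanism~\cite{BBG}.
For $\epsilon\le\epsilon_0$, therefore, bounding costs no privacy.

\section{Calculating $b$}\label{sc:b}

On a general domain one may use $b_\infty$, or any $b$ satisfying (\ref{eq:main}).
On an interval, Theorem~\ref{th:interval} decides whether any given $b$ is private.
The next lemma, proved in Section~\ref{sc:a:mono}, lets us search for the smallest one.

\begin{lemma}\label{lm:mono}
On a bounded interval or a half-line, $\delta^*(\epsilon)$ is non-increasing in $b$.
\end{lemma}

\begin{theorem}[Optimal Scale]\label{th:scale}
Let $D$ be a bounded interval or a half-line, and let $(\epsilon,\delta)\ne(0,0)$.
There is a $b^*$ such that the mechanism is {\ed}-differentially private if and only if $b\ge b^*$.
It satisfies
$$\frac{\dq}{\epsilon-2\log(1-\sqrt\delta)}\le b^*\le b_\infty.$$
\end{theorem}

\begin{proof}
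Each probability $\Prob(W_q\in A)$ is continuous in $b$, so the set of private scales is closed in $(0,\infty)$.
It contains $b_\infty$ by Theorem~\ref{th:main}, and it is closed upwards by Lemma~\ref{lm:mono}.
Formula (\ref{eq:H}) of the Appendix at $q=0$, together with $\alpha\ge t$, gives
$$\delta^*(\epsilon)\ge\frac{(1-e^{(\epsilon-\alpha)/2})_+^2}{1-e^{-L}}\ge(1-e^{(\epsilon-t)/2})_+^2.$$
Every private scale therefore has $t\le\epsilon-2\log(1-\sqrt\delta)$.
\end{proof}

Bisection between these two bounds converges to $b^*$.
Each step requires the inversion of one explicit monotone function.

We finish by measuring the saving.
For fixed $b$ and small $\delta$, condition (\ref{eq:habm}) allows $\epsilon$ to fall below $\alpha$ by about $\delta$.
The true allowance has order $\sqrt\delta$.

\begin{theorem}\label{th:gain}
Fix $D=[l,u]$ and $\dq$, and let $\delta\downarrow0$.
\begin{enumerate}
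\item[(i)] For fixed $b$, the least $\epsilon$ for which the mechanism is {\ed}-differentially private is
$$\alpha-(2+o(1))\sqrt{(1-e^{-L})\,p(t)\,(2-p(t))\,\delta}.$$
\item[(ii)] For $\epsilon=0$, the least $b$ satisfying (\ref{eq:habm}) is $(4+o(1))\,b^*$.
\end{enumerate}
\end{theorem}

Both parts follow by expanding the formulas of Theorem~\ref{th:interval}; see Section~\ref{sc:a:gain}.

\section{Related Work}

The closest work is~\cite{HABM}, whose condition is exact on an interval for $\delta=0$ and, by Theorem~\ref{th:main}, for no $\delta>0$.
Lemma~\ref{lm:range} extends its bound on the normalising constants to all dimensions.
The statistical properties of the mechanism were studied earlier in~\cite{Liu}.

In~\cite{CSS}, pure differential privacy was analysed for more general constraints on the line, with a scale that may depend on the query answer.
Our optimality statements concern a single scale $b$.
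In~\cite{FSLC}, R\'enyi divergences were considered for an output interval lying between the two query answers or to one side of both.
Bounded Gaussian mechanisms were studied in~\cite{CH,FSLC}.

The scale $2\dq/\epsilon$, which is $b_\infty$ at $\delta=0$, is that of the exponential mechanism~\cite{MT}.
The bounded range property was introduced in~\cite{DR} and analysed optimally in~\cite{DDR}; see~\cite{GDG} for recent work on its use in privacy accounting.
We take from~\cite{DDR} the device of maximising over the position $a$ of the interval containing the privacy loss.
A gain of order $\sqrt\delta$ is already present in that analysis, although it is measured from $2t$ rather than from $\alpha$.
Decomposing a convex set into thin cones is a standard technique, used in~\cite{BST} to bound the error of the exponential mechanism.

Log-concave additive noise has been studied in~\cite{AD,Gla,Vin}.
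In~\cite{Gla}, convexity properties were used to bound the privacy profiles of such mechanisms.
Lemma~\ref{lm:lc} is a bound of the same kind, for densities that need not be translates of one another.
When $a=c$ it gives the profile of the Laplace mechanism, a comparison established in~\cite{AD} for the unconstrained $\ell_1$ and $\ell_\infty$ mechanisms.
In~\cite{GLL}, strongly log-concave pairs on a convex set were compared with Gaussian pairs.
That result does not apply here, since a norm is not strongly convex.

\section{Conclusion}

We have found the exact privacy profile of the bounded Laplace mechanism on intervals and half-lines, and with it the smallest private scale.
For convex domains in any norm, we have found the worst case in each dimension when $\delta=0$, and the worst case over all dimensions for every {\ed}.
The latter gives a closed-form scale that can be used without computing any normalising constant.

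For a fixed dimension $d\ge2$ and $\delta>0$, condition (\ref{eq:main}) is sufficient, but we have not determined the exact worst case.
It would be interesting to know whether thin cones are extremal there too.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

\subsection{Proof of Theorem~\ref{th:sharp}}\label{sc:a:sharp}

Fix a unit vector $v$ and $0<\eta\le\frac14$.
Let $K=K(\eta,L)$ be the set of points of norm at most $L$ in the cone generated by the ball $\{w:\|w-v\|\le\eta\}$.
This set is a domain.

Every unit vector $\theta$ of the cone has the form $w/\|w\|$ with $\|w-v\|\le\eta$, so
$$\|\theta-v\|\le\big|1-\|w\|\big|+\eta\le2\eta.$$
For two such vectors and $0\le r'\le r\le L$, we get $\|r\theta-r'\theta'\|\le(r-r')+4\eta r'\le L$.
Since $K$ contains $rv$ for all $0\le r<L$, its diameter is exactly $L$.

For $z\ge0$ we also have $\big|\,\|r\theta-zv\|-|r-z|\,\big|\le z\|\theta-v\|\le2\eta z$.
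Let $\sigma_\eta>0$ be the $\sigma$-measure of the set of unit vectors of the cone.
Polar coordinates then give, for every interval $I\subseteq[0,L]$ of positive length,
\begin{equation}\label{eq:cone}
e^{-2\eta z}\le\frac{\int_{\{y\in K:\,\|y\|\in I\}}e^{-\|y-zv\|}\,dy}{\sigma_\eta\int_Ir^{d-1}e^{-|r-z|}\,dr}\le e^{2\eta z}.
\end{equation}

\begin{proof}[Proof of (i)]
Take $D=K$, $q=0$ and $q'=tv$.
By (\ref{eq:cone}),
$$\frac{f_q(0)}{f_{q'}(0)}=e^t\,\frac{C_{q'}}{C_q}\ge e^{\alpha-2\eta t},$$
which exceeds $e^\epsilon$ for small $\eta$.
By continuity, $f_q>e^\epsilon f_{q'}$ on a neighbourhood of $0$ in $K$.
This neighbourhood has positive volume, so $H_\epsilon(f_q,f_{q'})>0$.
\end{proof}

\begin{proof}[Proof of (ii)]
By (\ref{eq:binf}), we have $\epsilon<2t$ and $(2t-\epsilon)^2/(8t)>\lambda$.
For $0\le\kappa<1$ put $y_0=\frac12((1+\kappa)t-\epsilon)$.
At $\kappa=\epsilon/(2t)$ we have $0<y_0<t$ and $(1-\kappa)y_0=(2t-\epsilon)^2/(8t)$.
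By continuity we can fix $\kappa\in(0,1)$ with
$$0<y_0<t,\qquad(1-\kappa)y_0>\lambda.$$

Let $X$ have density proportional to $e^{\kappa y-|y|}$ on $\R$.
Then
$$\Prob(X>y_0)=\tfrac{1+\kappa}{2}\,e^{-(1-\kappa)y_0},\qquad
\Prob(X+t\le y_0)=\tfrac{1-\kappa}{2}\,e^{(1+\kappa)(y_0-t)}.$$
The choice of $y_0$ gives $\epsilon+(1+\kappa)(y_0-t)=-(1-\kappa)y_0$, and so
\begin{equation}\label{eq:violate}
\Prob(X\le y_0)-e^\epsilon\,\Prob(X+t\le y_0)=1-e^{-(1-\kappa)y_0}>\delta.
\end{equation}

Let $n=d-1\ge1$ and $r_0=n/\kappa$.
For $z\in\{0,t\}$, let $T_z$ have density proportional to $r^ne^{-|r-r_0-z|}$ on $[0,\infty)$.
The density of $T_z-r_0$ is proportional to $(1+\kappa y/n)_+^n\,e^{-|y-z|}$.
This function is bounded by the integrable function $e^{\kappa y-|y-z|}$ and converges to it as $n\to\infty$.
By dominated convergence, $\Prob(T_z\le r_0+y_0)\to\Prob(X+z\le y_0)$.
Hence, by (\ref{eq:violate}),
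$$\Prob(T_0\le r_0+y_0)-e^\epsilon\,\Prob(T_t\le r_0+y_0)>\delta$$
for all $d$ beyond a threshold that does not involve the norm.

Fix such a $d$ and any norm.
The strict inequality persists when $T_0$ and $T_t$ are conditioned on $[0,L]$, for some large finite $L>r_0+t$.
Take $D=K(\eta,L)$, $q=r_0v$, $q'=(r_0+t)v$ and $A=\{y:\|y\|\le r_0+y_0\}$.
By (\ref{eq:cone}), $\Prob(W_q\in A)$ and $\Prob(W_{q'}\in A)$ tend to the two conditioned probabilities as $\eta\to0$.
Thus $\Prob(W_q\in A)>e^\epsilon\,\Prob(W_{q'}\in A)+\delta$ for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:interval}}\label{sc:a:interval}

We work on $[0,L]$ and write $F_q$ for the distribution function of $W_q$.
Let
$$\gamma(y)=\frac{1-e^{-y}}{1-e^{y-L}}=\frac{p(y)}{1-p(y)},\qquad a(q)=t+\log\frac{Z(q+t)}{Z(q)}.$$
The function $\gamma$ is an increasing bijection from $[0,L)$ to $[0,\infty)$ with positive derivative, so $p$ is strictly increasing.
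The equation $\gamma(x)=\rho$ is the quadratic $e^{-2x}-(1-\rho)e^{-x}-\rho e^{-L}=0$ in $e^{-x}$.
Definition~\ref{df:curve} therefore says that
\begin{equation}\label{eq:x}
\gamma(x(q))=\frac{p(q)}{1-p(q+t)}.
\end{equation}
Differentiation gives $(\log Z)'=1-2p$, whence
\begin{equation}\label{eq:aprime}
a'(q)=-2\big(p(q+t)-p(q)\big)<0,\qquad a(0)=\alpha.
\end{equation}
We need two lemmas.

\begin{lemma}\label{lm:pair}
Let $H(q)=H_\epsilon(f_q,f_{q+t})$ for $0\le q\le L-t$.
Then $\delta^*(\epsilon)=\max_qH(q)$, and
\begin{equation}\label{eq:H}
H(q)=\frac{(1-s)_+\big(2-(1+s)e^{-q}\big)}{Z(q)},\qquad s=e^{(\epsilon-a(q))/2}.
\end{equation}
Formula (\ref{eq:H}) also holds for $L=\infty$, with $Z(q)=2-e^{-q}$.
\end{lemma}

\begin{proof}
By the reflection $y\mapsto L-y$, we need only consider $H_\epsilon(f_q,f_{q'})$ with $q\le q'$.
For such a pair $f_q/f_{q'}$ is non-increasing.
It follows that $F_q\ge F_{q'}$ and that $H_\epsilon(f_q,f_{q'})=\max_y\,(F_q(y)-e^\epsilon F_{q'}(y))$.
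Lowering $q$ or raising $q'$ therefore cannot decrease $H_\epsilon(f_q,f_{q'})$, and we may assume $q'=q+t$.

The function $\log(f_q/f_{q+t})$ equals $a(q)$ on $[0,q]$, equals $a(q)-2(y-q)$ on $[q,q+t]$, and equals $a(q)-2t<0$ thereafter.
If $a(q)\le\epsilon$, then $H(q)=0$.
Otherwise the function crosses the level $\epsilon$ at
$$\xi(q)=q+\tfrac12(a(q)-\epsilon)\in(q,q+t),$$
and $s=e^{q-\xi(q)}$.
In that case
$$Z(q)H(q)=\int_0^qe^{y-q}(1-s^2)\,dy+\int_0^{\xi(q)-q}(e^{-y}-s^2e^{y})\,dy=(1-e^{-q})(1-s^2)+(1-s)^2,$$
which is (\ref{eq:H}).
This calculation does not need $L$ to be finite.
\end{proof}

\begin{lemma}\label{lm:x}
For $0<q<L-t$ we have $x(q)>q$ and $x'(q)\ge1$.
\end{lemma}

\begin{proof}
Write $q'=q+t$, $x=x(q)$, $p_0=p(q)$ and $p_1=p(q')$, so that $0<p_0<p_1<1$.
By (\ref{eq:x}), $\gamma(x)>p_0/(1-p_0)=\gamma(q)$, and so $x>q$.

Let $k(y)=1/(e^y-1)$.
Then $(\log\gamma)'(y)=k(y)+k(L-y)$.
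Since $p=\gamma/(1+\gamma)$, we have $(\log p)'=(1-p)(\log\gamma)'$ and $(\log(1-p))'=-p\,(\log\gamma)'$.
The logarithmic derivative of (\ref{eq:x}) is therefore
\begin{equation}\label{eq:xprime}
\big(k(x)+k(L-x)\big)\,x'(q)=(1-p_0)\big(k(q)+k(L-q)\big)+p_1\big(k(q')+k(L-q')\big).
\end{equation}

Substituting $e^y=1+1/k(y)$ in the definition of $\gamma$ gives
$$\frac{1}{\gamma(y)}=\psi(k(y)),\qquad\psi(k)=1-2e^{-L}+(1-e^{-L})k-\frac{e^{-L}}{k}.$$
The function $\psi$ is an increasing concave bijection from $(0,\infty)$ to $\R$, so its inverse $\phi$ is convex.
We have $k(y)=\phi(1/\gamma(y))$ and, since $\gamma(L-y)=1/\gamma(y)$, also $k(L-y)=\phi(\gamma(y))$.

From $\gamma(q)=\frac{p_0}{1-p_0}$, $\gamma(q')=\frac{p_1}{1-p_1}$ and $\gamma(x)=\frac{p_0}{1-p_1}$ we obtain two convex combinations:
$$\frac1{\gamma(x)}=\frac{1-p_1}{\gamma(q)}+\frac{p_1}{\gamma(q')},\qquad
\gamma(x)=(1-p_0)\gamma(q)+p_0\,\gamma(q').$$
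Applying $\phi$ to each yields
\begin{align*}
k(x)&\le(1-p_1)\,k(q)+p_1\,k(q'),\\
k(L-x)&\le(1-p_0)\,k(L-q)+p_0\,k(L-q').
\end{align*}
As $p_0<p_1$ and $k>0$, the sum of the right sides is at most the right side of (\ref{eq:xprime}).
Hence $x'(q)\ge1$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{th:interval})]
If $\epsilon\ge\alpha$, then $H$ vanishes identically by (\ref{eq:aprime}) and (\ref{eq:H}).
If $t=L$, the only pair in Lemma~\ref{lm:pair} has $q=0$ and $a(0)=t$, which gives (ii).

Now let $t<L$ and $\epsilon<\alpha$.
The function $E(q)=a(q)-2(x(q)-q)$ is continuous on $[0,L-t)$, and it is strictly decreasing by (\ref{eq:aprime}) and Lemma~\ref{lm:x}.
Since $x(0)=0$, we have $E(0)=\alpha$.
At $q=\frac{L-t}{2}$, symmetry gives $Z(q+t)=Z(q)$ and $\rho(q)=1$, so $x(q)=L/2$ and $E(q)=0$.
Thus $q_\epsilon\in(0,\frac{L-t}{2}]$ is well defined.

Let $J=\{q\in[0,L-t]:a(q)>\epsilon\}$.
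This is an interval starting at $0$, and the continuous function $H$ vanishes outside it.
It contains $q_\epsilon$, because $a(q_\epsilon)-\epsilon=2(x(q_\epsilon)-q_\epsilon)>0$.
On $J$ we have $H(q)=\Phi(q,\xi(q))$, where for $q<y<q+t$
$$\Phi(q,y)=F_q(y)-e^\epsilon F_{q+t}(y)=1-(1-e^{y-L})f_q(y)-e^\epsilon(1-e^{-y})f_{q+t}(y).$$
In this range of $y$, the identity $(\log Z)'=1-2p$ gives
$$\frac{\partial}{\partial q}\log f_q(y)=2p(q),\qquad\frac{\partial}{\partial q}\log f_{q+t}(y)=-2\big(1-p(q+t)\big).$$
At $y=\xi=\xi(q)$ we have $f_q(\xi)=e^\epsilon f_{q+t}(\xi)$, and so $\partial\Phi/\partial y=0$ there.
In the interior of $J$ the chain rule now gives
\begin{align*}
H'(q)&=2f_q(\xi)\Big((1-e^{-\xi})\big(1-p(q+t)\big)-(1-e^{\xi-L})\,p(q)\Big)\\
&=2f_q(\xi)\,(1-e^{\xi-L})\,\big(1-p(q+t)\big)\,\big(\gamma(\xi)-\gamma(x(q))\big).
\end{align*}
This has the sign of $\xi(q)-x(q)=\frac12(E(q)-\epsilon)$.
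So $H$ increases on $[0,q_\epsilon]$ and decreases on the rest of $J$, and its maximum is at $q_\epsilon$.
At that point $\xi=x(q_\epsilon)$, and (\ref{eq:H}) becomes $H(q_\epsilon)=G(q_\epsilon)$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:half}}\label{sc:a:half}

\begin{proof}
The value of $\alpha$ comes from (\ref{eq:dc1}), and the case $\epsilon\ge\alpha$ from Lemma~\ref{lm:range}.
Let $\epsilon<\alpha$.
We keep $t$ fixed and indicate the length of the domain by a subscript.
For any fixed neighbours, the densities on $[0,L]$ converge in $L^1$ to those on $[0,\infty)$, so
\begin{equation}\label{eq:sandwich}
\sup_{q\ge0}H_\infty(q)\le\delta^*_\infty(\epsilon)\le\liminf_{L\to\infty}\delta_L^*(\epsilon).
\end{equation}

Fix $q$ and put $U=1-e^{-q}$.
As $L\to\infty$,
$$Z_L(q)\to1+U,\qquad Z_L(q+t)\to2-\tau+\tau U,\qquad1-\rho_L(q)\to\frac{(1-U)(1+\tau U)}{1+U}>0.$$
Hence $e^{q-x_L(q)}\to s:=\frac{1+\tau U}{1+U}$ and $Z_L(q+t)/Z_L(q)\to2s-\tau$, so that
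$$E_L(q)\to E_\infty(q):=\log\frac{s^2(2s-\tau)}{\tau}.$$
As $q$ runs through $[0,\infty)$, $s$ decreases strictly from $1$ towards $\frac{1+\tau}{2}$.
The function $s^2(2s-\tau)$ is strictly increasing on this range, so $E_\infty$ decreases strictly from $\alpha$ towards $\epsilon_0$.
For large $L$, Theorem~\ref{th:interval} gives $\delta_L^*(\epsilon)=H_L(q_L)$, where $E_L(q_L)=\epsilon$ and $q_L\le\frac{L-t}{2}$.

Suppose that $\epsilon>\epsilon_0$.
Each $E_L$ is decreasing, so $q_L$ tends to the solution $q$ of $E_\infty(q)=\epsilon$.
By (\ref{eq:H}), $H_L(q_L)\to H_\infty(q)$, and (\ref{eq:sandwich}) gives $\delta^*_\infty(\epsilon)=H_\infty(q)$.
At this $q$, the number $s$ above agrees with the one in (\ref{eq:H}).
Using $\frac{U}{1+U}=\frac{1-s}{1-\tau}$ and $\frac1{1+U}=\frac{s-\tau}{1-\tau}$, we find
$$H_\infty(q)=\frac{(1-s)\big((1+s)U+1-s\big)}{1+U}=\frac{(1-s)^2(1+2s-\tau)}{1-\tau}.$$

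Suppose instead that $\epsilon\le\epsilon_0$, and note that $\epsilon_0<t$.
Then $E_\infty(q)>\epsilon$ for every $q$, so $q_L\to\infty$ and $L-t-q_L\ge q_L\to\infty$.
Both normalising constants tend to $2$, and (\ref{eq:H}) gives $H_L(q_L)\to1-e^{(\epsilon-t)/2}$.
This is also the limit of $H_\infty(q)$ as $q\to\infty$, so (\ref{eq:sandwich}) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:mono}}\label{sc:a:mono}

\begin{proof}
Decreasing $b$ increases $t$ and, on a bounded interval, also $L$.
Increasing $t$ with $L$ fixed only adds pairs of neighbours.
It therefore suffices to show that $\delta^*(\epsilon)$ is non-decreasing in $L<\infty$ for fixed $t$.

Let $\tau=e^{-t}$.
Describe the pair $(q,q+t)$ in $[0,L]$ by $U=1-e^{-q}$ and $V=1-e^{q+t-L}$.
Every $(U,V)\in[0,1)^2$ arises in this way, with $L$ determined by $(1-U)(1-V)=e^{t-L}$.
The two normalising constants are
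$$Z_0=U+1-\tau+\tau V,\qquad Z_1=\tau U+1-\tau+V,$$
and $w=Z_1/Z_0$ lies in $(\tau,1/\tau)$.
In (\ref{eq:H}) we have $s^2=e^\epsilon\tau/w>\tau^2$ and
$$H=(1-s)_+\frac{N}{Z_0},\qquad N=(1+s)U+1-s.$$

For $\zeta\ge0$, replace $(U,V)$ by $(U+\zeta(1-w\tau),\,V+\zeta(w-\tau))$.
Both coordinates increase, and before the point leaves $[0,1)^2$ the corresponding length takes every value in $[L,\infty)$.
The constants $Z_0$ and $Z_1$ increase by $\zeta(1-\tau^2)$ and $\zeta w(1-\tau^2)$, so $w$ and $s$ are unchanged.
The numerator $N$ increases by $\zeta(1+s)(1-w\tau)$.

Now $(1-w\tau)Z_0=Z_0-\tau Z_1=(1-\tau^2)U+(1-\tau)^2$.
Since $s>\tau$, it follows that
$$\frac{(1+s)(1-w\tau)}{1-\tau^2}\,Z_0=(1+s)U+(1+s)\frac{1-\tau}{1+\tau}\ge N.$$
The ratio of the increments of $N$ and $Z_0$ is thus at least $N/Z_0$, and $H$ does not decrease.
The claim follows from Lemma~\ref{lm:pair}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gain}}\label{sc:a:gain}

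\begin{proof}[Proof of (i)]
By Theorem~\ref{th:interval}, the non-increasing function $\delta^*$ is continuous, and it is positive exactly on $[0,\alpha)$.
It is therefore enough to show that, with $P=p(t)$,
\begin{equation}\label{eq:limit}
\frac{(\alpha-\epsilon)^2}{\delta^*(\epsilon)}\to4(1-e^{-L})P(2-P)\qquad\text{as }\epsilon\uparrow\alpha.
\end{equation}
If $t=L$, then $P=1$ and this follows from Theorem~\ref{th:interval}(ii).
If $t<L$, the limit corresponds to $q=q_\epsilon\downarrow0$.
Equation (\ref{eq:x}) gives $x(q)\sim q/(1-P)$, and (\ref{eq:aprime}) gives $\alpha-a(q)\sim2Pq$.
Hence
$$\alpha-E(q)\sim\frac{2P(2-P)}{1-P}\,q,\qquad
G(q)\sim\frac{x(q)^2-q^2}{1-e^{-L}}\sim\frac{P(2-P)}{(1-P)^2(1-e^{-L})}\,q^2,$$
which proves (\ref{eq:limit}).
\end{proof}

\begin{proof}[Proof of (ii)]
The ratio $\mu=t/L=\dq/(u-l)$ does not depend on $b$.
Theorem~\ref{th:interval} gives
$$\delta^*(0)=\frac{(1-e^{-t/2})\,(2-e^{-(L-t)/2}-e^{-L/2})}{2-e^{-(L-t)/2}-e^{-(L+t)/2}},$$
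including when $t=L$.
As $b\to\infty$, this formula and (\ref{eq:dc1}) yield $\delta^*(0)\sim(2-\mu)t/4$ and $\alpha\sim(2-\mu)t$.

Let $b_1\ge b^*$ be the least scale satisfying (\ref{eq:habm}).
By Theorem~\ref{th:scale}, both scales tend to infinity as $\delta\downarrow0$.
By continuity, $\delta^*(0)=\delta$ at $b^*$ and $\alpha=\lambda\sim\delta$ at $b_1$.
Therefore $b^*\sim(2-\mu)\dq/(4\delta)$ and $b_1\sim(2-\mu)\dq/\delta$.
\end{proof}

\end{document}
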